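\documentclass[11pt]{article}

\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbf{Pr}}
\newcommand{\Ann}{\mathcal{A}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Pseudospectral Concentration under Rank-$1$ Sampling:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Pseudospectra are often explored by adding a random rank-$1$ matrix and plotting the eigenvalues. Gai and Shi state that, in dimension $d$, the whole sampled spectrum concentrates at scale $1/\sqrt d$: around the eigenvalues of a normal matrix, around the unit circle for the nilpotent Jordan block, and around the symbol curve of an upper triangular Toeplitz matrix, away from its critical values. We first give a short proof of the normal case at full strength, in every dimension and with no separation hypothesis. Next, we show that the Jordan theorem, and hence the Toeplitz theorem that contains it, is false as stated. The probability that the annulus contains every eigenvalue tends to $0$, and the expected number of exceptions is of order exactly $\sqrt d$. Finally, for a fixed polynomial symbol, we prove the outer half of the Toeplitz theorem and replace the inner half by a counting bound. If the symbol is injective on the open unit disk, the claimed region contains all but $O(\sqrt d\log d)$ eigenvalues with high probability. The only probabilistic input is one elementary moment lemma.
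\end{abstract}

\section{Introduction}\label{sec:intro}

The eigenvalues of a nonnormal matrix can move far under a small perturbation, and the pseudospectrum records where they can go \cite{TE}. An inexpensive way to probe it is rank-$1$ sampling. Given $A\in\CC^{d\times d}$ and $\epsilon>0$, draw independent vectors $u,v\sim\mathcal{CN}(0,I)$ and compute the spectrum of
\[
A_\epsilon=A+\epsilon\,xy^\dagger,\qquad x=\frac{u}{\|u\|},\quad y=\frac{v}{\|v\|}.
\]
The vectors $x$ and $y$ are independent and uniform on the unit sphere of $\CC^d$. Throughout, $d\ge2$, eigenvalues are counted with algebraic multiplicity, and $O(w;\rho)$ is the open disk with center $w$ and radius $\rho$. We write $\Ann(\delta)=\{z:\,||z|-1|<\delta\}$, and $J$ denotes the nilpotent Jordan block with ones on the superdiagonal.

\subsection{Regular and singular concentration}

Gai and Shi \cite{GS} make the following assertions for each $\epsilon>0$ and all large $d$. We use the numbering of their May 2025 preprint.

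\medskip\noindent\textbf{Regular concentration} (Theorem 3.3 there). If $A$ is normal, then for a suitable constant $C$,
\begin{equation}\label{eq:claim-reg}
\PP\Big(\sigma(A_\epsilon)\subset\bigcup_{\gamma\in\sigma(A)}O\big(\gamma;4C\epsilon/\sqrt d\big)\Big)\ge1-\epsilon .
\end{equation}

\noindent\textbf{Singular concentration} (Theorem 5.3 there). Let $p(z)=a_0+\dots+a_nz^n$ have degree $n\ge1$, and let $T=p(J)$. Let $S_p(\epsilon)$ be the union of the disks $O(w;\epsilon)$ over the critical values $w$ of $p$. Then, with $\delta_d$ a constant multiple of $1/\sqrt d$,
\begin{equation}\label{eq:claim-sing}
\PP\big(\sigma(T_\epsilon)\subset p(\Ann(\delta_d))\cup S_p(\epsilon)\big)\ge1-\epsilon/|a_n| .
\end{equation}
Their Theorem 4.4 is the case $p(z)=z$, in which $S_p(\epsilon)$ is empty. Their Theorem 5.1 is the case $p(z)=a_0+a_mz^m$, with $S_p(\epsilon)$ omitted.

\medskip
Assertion \eqref{eq:claim-reg} is true, and we prove it in full. Assertion \eqref{eq:claim-sing} \emph{cannot be proved at full strength, because it is false already for $p(z)=z$}. We disprove it and prove corrected statements.

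\subsection{A key observation: the characteristic polynomial factorizes in the limit}\label{subsec:key}

The cause of the failure can be seen directly. Take two independent i.i.d.\ $\mathcal{CN}(0,1)$ sequences $(\xi_j)_{j\ge0}$ and $(\zeta_j)_{j\ge0}$, and realize the samples as $\overline{v}_{j+1}=\xi_j$ and $u_{d-j}=\zeta_j$. Formula \eqref{eq:nil} below gives
\[
-\frac{\|u\|\|v\|}{\epsilon}\det(\lambda I-J_\epsilon)
=\sum_{i+j<d}\xi_i\zeta_j\lambda^{i+j}-\frac{\|u\|\|v\|}{\epsilon}\lambda^d
\;\longrightarrow\;\Big(\sum_{i\ge0}\xi_i\lambda^i\Big)\Big(\sum_{j\ge0}\zeta_j\lambda^j\Big),
\]
almost surely and locally uniformly in the unit disk. Both factors have zeros there. By Peres and Vir\'ag \cite[Theorem 2]{PV}, the moduli of the zeros of each factor are distributed as $\{X_k^{1/(2k)}\}_{k\ge1}$, with $X_k$ independent and uniform on $[0,1]$. Hurwitz's theorem therefore yields
\[
\PP\big(J_\epsilon\text{ has no eigenvalue with }|\lambda|\le r\big)\longrightarrow\prod_{k\ge1}(1-r^{2k})^2,\qquad 0<r<1 .
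\]
At $r=1/2$ the limit is $0.474\ldots$, so for large $d$ more than half of all samples have an eigenvalue of modulus at most $1/2$. Theorem~\ref{thm:false} gives a second disproof, which uses neither this limit nor \cite{PV}.

Interior eigenvalues are familiar in related models. The closest earlier work is that of Davies and Hager \cite{DH}. They use Jensen's formula to count such eigenvalues for random perturbations of $J$ of norm below $1/(2d)$, and they locate them for deterministic corner perturbations. Our counting arguments follow their use of Jensen's formula. For small full-rank noise, the limiting distribution is studied in \cite{GWZ,BPZ} and the interior eigenvalues in \cite{SV,BZ}. Deterministic low-rank perturbations of Toeplitz matrices are treated in \cite{MKS,KS}, and \cite{KS} shows that the limiting curves depend on the rank of a corner perturbation.

\subsection{Overview of contributions and organization}

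\begin{itemize}
\item[(\textbf{I})] We prove \eqref{eq:claim-reg} for every normal matrix and every $d\ge2$, with an explicit constant (Theorem~\ref{thm:normal}). The proof combines a moment bound with the sub-mean-value inequality. It needs no moment generating functions, norm concentration or contour arguments.

\item[(\textbf{II})] For the Jordan block, we show that the probability in \eqref{eq:claim-sing} tends to $0$ whenever $\delta_d\to0$ (Theorem~\ref{thm:false}). If also $d\delta_d/\log^2d\to\infty$, then with probability tending to $1$ no eigenvalue lies beyond the annulus, and the expected number in its hole is of order exactly $1/\delta_d$ (Theorem~\ref{thm:jordan}). The Hanson--Wright and Carbery--Wright inequalities are not used.

\item[(\textbf{III})] For every fixed nonconstant symbol, we prove the outer half of \eqref{eq:claim-sing} (Theorem~\ref{thm:outer}) and an inner counting bound (Theorem~\ref{thm:count}). For symbols injective on the open unit disk, these restore \eqref{eq:claim-sing} up to $O(\sqrt d\log d)$ eigenvalues. For other symbols, the count must also allow eigenvalues at which the two smallest roots of $p(z)=\lambda$ have nearly equal modulus. Partial fractions and root separation are not used.
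\end{itemize}

Section~\ref{sec:prelim} collects the tools. Sections~\ref{sec:regular}, \ref{sec:jordan} and \ref{sec:toeplitz} treat normal matrices, the Jordan block and Toeplitz matrices, in that order. Section~\ref{sec:conclusion} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

\subsection{Rank-$1$ updates}

Let $\|\cdot\|$ and $\|\cdot\|_F$ be the spectral and Frobenius norms. Put $\chi(\lambda)=\det(\lambda I-A_\epsilon)$ and $R(\lambda)=(\lambda I-A)^{-1}$. Since $\det(I-wy^\dagger)=1-y^\dagger w$ for every vector $w$, we have, for $\lambda\notin\sigma(A)$,
\begin{equation}\label{eq:det}
\chi(\lambda)=\det(\lambda I-A)\,\big(1-h(\lambda)\big),\qquad h(\lambda)=\epsilon\,y^\dagger R(\lambda)x .
\end{equation}
If $A^N=0$ with $N\le d$, the Neumann series terminates, and for all $\lambda\in\CC$,
\begin{equation}\label{eq:nil}
\chi(\lambda)=\lambda^{d-N}\big(\lambda^N-\epsilon\,y^\dagger B(\lambda)x\big),\qquad B(\lambda)=\sum_{k=0}^{N-1}\lambda^{N-1-k}A^k .
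\end{equation}

\subsection{Tools from complex analysis}

We use the mean value property of holomorphic functions on circles and disks. We also use Jensen's formula: a monic polynomial $f$ with zeros $\lambda_j$ satisfies
\begin{equation}\label{eq:jensen}
\frac1{2\pi}\int_0^{2\pi}\log|f(re^{i\theta})|\,\mathrm d\theta=\sum_j\log\max(r,|\lambda_j|).
\end{equation}
The \emph{potential} of a measure $\nu$ is the function $\lambda\mapsto\int\log|\lambda-w|\,\mathrm d\nu(w)$. The following textbook form of the Riesz decomposition is needed only in Section~\ref{subsec:general}.

\begin{lemma}[{Riesz Decomposition, \cite[Sections 3.6--3.7]{Ran}}]\label{lem:riesz}
Let $W:\CC\to\mathbb R$ be continuous, subharmonic off a finite set, and equal to $c\log|\lambda|$ off a compact set $K\ni0$. Then $\Delta W/2\pi$ is a positive measure on $K$ of mass $c$, it has no atoms, and its potential is $W$.
\end{lemma}

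\subsection{Probabilistic inequalities}

It is standard that $\|Mx\|$ is typically of size $\|M\|_F/\sqrt d$; see, for example, \cite[Section 3]{APSSS}. We need a bilinear version of this fact.

\begin{lemma}[Moment Bounds]\label{lem:moment}
For every nonzero $M\in\CC^{d\times d}$, every $a\in\CC$ and every integer $k\ge1$,
\begin{equation}\label{eq:moment}
\EE|y^\dagger Mx|^{2k}\le(k!)^2\Big(\frac{\|M\|_F}{d}\Big)^{2k},\qquad
\EE\frac1{|a-y^\dagger Mx|}\le\frac{4d}{\|M\|_F}.
\end{equation}
Consequently,
\begin{equation}\label{eq:log}
\log\frac{\|M\|_F}{4d}\le\EE\log|a-y^\dagger Mx|\le\log\Big(|a|+\frac{\|M\|_F}{d}\Big).
\end{equation}
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:moment}]
The coordinate $x_1$ has density $\frac{d-1}{\pi}(1-|z|^2)^{d-2}\le d/\pi$ on the unit disk. In particular $\PP(|a-x_1|^{-1}>t)\le\min(1,d/t^2)$. Integrating the density and this tail bound gives
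\begin{equation}\label{eq:coord}
\EE|x_1|^{2k}=\frac{k!}{d(d+1)\cdots(d+k-1)}\le\frac{k!}{d^k},\qquad \EE|a-x_1|^{-1}\le2\sqrt d .
\end{equation}
By scaling, assume $\|M\|_F=1$. Given $x$, the variable $y^\dagger Mx$ has the law of $\|Mx\|y_1$. The two expectations in \eqref{eq:moment} are therefore at most $k!\,d^{-k}\,\EE\|Mx\|^{2k}$ and $2\sqrt d\,\EE\|Mx\|^{-1}$.

By the singular value decomposition, $\|Mx\|^2$ has the law of a fixed convex combination of $|x_1|^2,\dots,|x_d|^2$. The functions $t^k$ and $t^{-1/2}$ are convex, so $\EE\|Mx\|^{2k}\le\EE|x_1|^{2k}$ and $\EE\|Mx\|^{-1}\le\EE|x_1|^{-1}$. A second use of \eqref{eq:coord} proves \eqref{eq:moment}. Finally, \eqref{eq:log} follows from $-\log\EE X^{-1}\le\EE\log X\le\log\EE X$.
\end{proof}

\section{Regular pseudospectral concentration for normal matrices}\label{sec:regular}

\subsection{A tail bound from the resolvent}

An eigenvalue far from $\sigma(A)$ forces $|h|$ to be large on average over a whole disk. We may thus estimate an area integral in place of a supremum, a standard device for random analytic functions.

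\begin{lemma}\label{lem:tail}
Let $K\supset\sigma(A)$ be compact, and let $\eta$ be a probability measure on $K$ such that
\begin{equation}\label{eq:hyp}
\|R(\lambda)\|_F^2\le d\,G(\lambda)\quad\text{for }\lambda\notin K,\qquad\text{where } G(\lambda)=\int\frac{\mathrm d\eta(w)}{|\lambda-w|^2}.
\end{equation}
For $\rho>0$, put $\Omega=\{\lambda:\dist(\lambda,K)>\rho\}$ and $\omega=\sup_\Omega\rho^2G$, so that $\omega\le1$. Then, for every integer $k\ge2$,
\begin{equation}\label{eq:tail}
\PP\Big(\max_{\lambda\in\sigma(A_\epsilon)}\dist(\lambda,K)\ge2\rho\Big)\le(k!)^2\Big(\frac{\epsilon^2}{d\rho^2}\Big)^k\omega^{k-2}.
\end{equation}
In particular, if $2\rho=4C\epsilon/\sqrt d$ with $C>0$, this probability is at most $e^{2-C}$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:tail}]
Suppose that an eigenvalue $\lambda_0$ has distance at least $2\rho$ from $K$. Then $h(\lambda_0)=1$ by \eqref{eq:det}, and $O(\lambda_0;\rho)\subset\Omega$. The mean value property of $h^{2k}$ on this disk gives $1\le(\pi\rho^2)^{-1}\int_\Omega|h|^{2k}$, where the integral is with respect to area. By Markov's inequality and \eqref{eq:moment}, the probability in question is at most
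\[
\frac{(k!)^2}{\pi\rho^2}\Big(\frac{\epsilon^2}{d}\Big)^k\int_\Omega G^k .
\]
On $\Omega$ we have $G^k\le(\omega/\rho^2)^{k-2}G^2$. Also $G(\lambda)^2\le\int|\lambda-w|^{-4}\,\mathrm d\eta(w)$, so $\int_\Omega G^2\le\int_{|z|>\rho}|z|^{-4}=\pi/\rho^2$. This proves \eqref{eq:tail}.

The last assertion is trivial for $C<2$. For $C\ge2$, take $k=\lfloor C\rfloor$. Then \eqref{eq:tail} is at most $(k/(2C))^{2k}\le4^{-k}\le e^{2-C}$.
\end{proof}

\subsection{Regular concentration behavior}

\begin{theorem}[Regular Spectral Concentration]\label{thm:normal}
For every normal $A\in\CC^{d\times d}$ and all $\epsilon,C>0$,
\[
\PP\Big(\sigma(A_\epsilon)\subset\bigcup_{\gamma\in\sigma(A)}O\big(\gamma;4C\epsilon/\sqrt d\big)\Big)\ge1-e^{2-C}.
\]
In particular, \eqref{eq:claim-reg} holds with $C=2+\log^+(1/\epsilon)$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:normal}]
If $\gamma_1,\dots,\gamma_d$ are the eigenvalues of $A$, then $\|R(\lambda)\|_F^2=\sum_j|\lambda-\gamma_j|^{-2}$. Apply Lemma~\ref{lem:tail} with $K=\sigma(A)$ and with $\eta$ giving mass $1/d$ to each $\gamma_j$.
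\end{proof}

The disks may overlap, and the eigenvalues may repeat. For $\epsilon<1$, our constant is no larger than the one chosen in the proof in \cite{GS}. Some dependence of $C$ on $\epsilon$ is unavoidable, since for $A=0$ the failure probability is $\PP(|x_1|\ge4C/\sqrt d)\to e^{-16C^2}$. The area integral also closes a gap in \cite{GS}, where a tail bound for fixed $\lambda$ is applied at the random point that maximizes $|h|$ on a contour.

\section{Singular pseudospectral concentration for the Jordan block}\label{sec:jordan}

For $A=J$, formula \eqref{eq:nil} with $N=d$ reads
\begin{equation}\label{eq:beta}
\chi(\lambda)=\lambda^d-\epsilon\,y^\dagger B(\lambda)x,\qquad
\|B(\lambda)\|_F=\beta(|\lambda|),\qquad \beta(r)^2=\sum_{j=0}^{d-1}(j+1)r^{2j}.
\end{equation}

\subsection{Failure of the annulus inclusion}

\begin{theorem}[Interior Eigenvalues]\label{thm:false}
For all $d\ge2$ and $\epsilon,r>0$,
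\[
\PP\big(J_\epsilon\text{ has no eigenvalue with }|\lambda|\le r\big)\le\frac{2}{\sqrt{\beta(r)}} .
\]
Hence $\PP(\sigma(J_\epsilon)\subset\Ann(\delta_d))\to0$ for every positive sequence $\delta_d\to0$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:false}]
Let $X=|\chi(0)|$, and let $Y$ be the average of $1/|\chi|$ over the circle $|\lambda|=r$. Since $\beta(0)=1$, the bounds \eqref{eq:moment} give $\EE X\le\epsilon/d$ and $\EE Y\le4d/(\epsilon\beta(r))$. If $\chi$ has no zero with $|\lambda|\le r$, the mean value property of $1/\chi$ gives $XY\ge1$. By the Markov and Cauchy--Schwarz inequalities,
\[
\PP(XY\ge1)\le\EE\sqrt{XY}\le\sqrt{\EE X\,\EE Y}\le2/\sqrt{\beta(r)} .
\]
Finally, $\beta(1-\delta_d)\to\infty$, because the $j$-th term of the sum in \eqref{eq:beta} tends to $j+1$.
\end{proof}

Theorems 4.4, 5.1 and 5.3 of \cite{GS} all include the case $T=J$. They therefore fail for every $\epsilon\in(0,1)$, however their constants are chosen.

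The error is in part (2) of the proof of their Theorem 4.4. There, the probability of an interior eigenvalue is bounded by the probability that $|h|\le1$ at a point of the inner circle. But even $|h|>1$ on the whole circle does not exclude solutions of $h=1$ inside it. By Rouch\'e's theorem, it shows only that $\chi$ has as many zeros inside as the polynomial $y^\dagger B(\lambda)x$.

\subsection{Singular concentration behavior}

The outer radius in \cite{GS} is valid and can be reduced. The inner radius is valid for most eigenvalues, and we determine the order of the number of exceptions.

\begin{theorem}[Singular Spectral Concentration, Nilpotent Jordan Block]\label{thm:jordan}
Fix $\epsilon>0$, and suppose that $\delta_d\to0$ and $d\delta_d/\log^2d\to\infty$. For all large $d$:
\begin{itemize}
\item[(1)] with probability at least $1-d^{-2}$, every eigenvalue of $J_\epsilon$ satisfies $|\lambda|<1+\delta_d$;
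\item[(2)] the expected number of eigenvalues with $|\lambda|\le1-\delta_d$ lies between $1/(11\delta_d)$ and $5/\delta_d$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:jordan}]
Write $\delta=\delta_d$.

\smallskip\noindent(1) \textbf{The outer radius.} Let $K$ be the closed unit disk and $\eta$ the uniform measure on its boundary. For $|\lambda|>1$,
\[
\|R(\lambda)\|_F^2\le d\sum_{j\ge1}|\lambda|^{-2j}=\frac{d}{|\lambda|^2-1}=d\,G(\lambda).
\]
With $\rho=\delta/2$ we have $\omega\le\delta/4$, so \eqref{eq:tail} is at most $16\delta^{-2}\big(k^2\epsilon^2/(d\delta)\big)^k$. Take $k=\lceil\log d\rceil$. For large $d$, the bound is at most $d^2e^{-4k}\le d^{-2}$.

\smallskip\noindent(2) \textbf{The inner radius.} Let $\mathcal N(r)$ be the expected number of eigenvalues with $|\lambda|\le r$, and let $\Psi(r)$ be the average of $\EE\log|\chi|$ over the circle $|\lambda|=r$. By \eqref{eq:jensen},
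\[
\Psi(r')-\Psi(r)=\int_r^{r'}\mathcal N(t)\,\frac{\mathrm dt}{t}.
\]
For fixed $c>0$, put $r_c=1-c\delta$. Then $r_c^d$ decays faster than every power of $d$, and so $\beta(r_c)\sim(1-r_c^2)^{-1}\sim1/(2c\delta)$. By \eqref{eq:log} and \eqref{eq:beta},
\[
-\log(4c)-o(1)\le\Psi(r_c)-\log\frac{\epsilon}{2d\delta}\le-\log c+o(1).
\]
Since $\mathcal N$ is nondecreasing, it follows that
\begin{align*}
\tfrac12\delta\,\mathcal N(r_1)&\le\Psi(r_{1/2})-\Psi(r_1)\le\log8+o(1),\\
(7+o(1))\,\delta\,\mathcal N(r_1)&\ge\Psi(r_1)-\Psi(r_8)\ge\log2-o(1).
\end{align*}
These give (2), because $2\log8<5$ and $(\log2)/7>1/11$.
\end{proof}

Consider the radius $\delta_d=c/\sqrt d$ of \cite{GS}, with any $c>0$. By Markov's inequality, for large $d$ the annulus contains all but $10\sqrt d/(c\epsilon)$ eigenvalues with probability at least $1-\epsilon$. In the same way, an eigenvalue of largest modulus, or one chosen uniformly at random, lies in the annulus with probability at least $1-d^{-2}-5/(c\sqrt d)$.

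\section{Application to upper triangular Toeplitz matrices}\label{sec:toeplitz}

\subsection{Binomial symbols}

For $m\ge2$ there is also a deterministic obstruction. It appears, for the all-ones perturbation, in \cite[Theorem 3.2]{MKS}.

\begin{theorem}[Singular Spectral Concentration, Binomial Symbol]\label{thm:binomial}
Fix $m\ge2$, $a_0\in\CC$ and $a_m\ne0$. Let $T=a_0I+a_mJ^m$ and $N=\lceil d/m\rceil$. In every sample, $a_0$ is an eigenvalue of $T_\epsilon$ of multiplicity at least $d-N$. Under the hypotheses of Theorem~\ref{thm:jordan}, both of its conclusions hold for the remaining $N$ eigenvalues, with $|\lambda-a_0|/|a_m|$ in place of $|\lambda|$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:binomial}]
The matrix $(T_\epsilon-a_0I)/a_m$ has the law of $(J^m)_{\epsilon/|a_m|}$, so we may take $T=J^m$. The first claim is then \eqref{eq:nil}. The resolvent bound in part (1) of the previous proof holds unchanged. For part (2), replace $\chi$ by $\lambda^N-\epsilon y^\dagger B(\lambda)x$. With $\ell=d-m(N-1)\in[1,m]$ and $|\lambda|=r_c$,
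\[
\|B(\lambda)\|_F^2=\sum_{j<N}(mj+\ell)\,r_c^{2j}\sim\frac{m}{(2c\delta)^2},
\]
and $r_c^N$ still decays faster than every power of $d$. Both bounds on $\Psi(r_c)$ thus shift by $\frac12\log m$, which cancels in the differences.
\end{proof}

\subsection{General symbols}\label{subsec:general}

Let $T=p(J)$ with $p$ of degree $n\ge1$, and let $K=p(\{|z|\le1\})$. The outer half of \eqref{eq:claim-sing} comes from the same lemma as the normal case.

\begin{theorem}[Outer Bound, General Polynomial Symbol]\label{thm:outer}
\leavevmode
\begin{itemize}
\item[(1)] For all $p$, $d$ and $\epsilon,C>0$, with probability at least $1-e^{2-C}$, every eigenvalue of $T_\epsilon$ has distance less than $4C\epsilon/\sqrt d$ from $K$.
\item[(2)] For fixed $p$ and fixed $\epsilon,c>0$, with probability tending to $1$ as $d\to\infty$,
\[
\sigma(T_\epsilon)\subset p\big(\{|z|<1+c/\sqrt d\}\big)\cup S_p(\epsilon).
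\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:outer}]
For $\lambda\notin K$, expand $1/(\lambda-p(z))=\sum_jb_jz^j$ on the closed unit disk. Then $R(\lambda)=\sum_{j<d}b_jJ^j$, and Parseval's identity gives
\[
\|R(\lambda)\|_F^2\le d\sum_j|b_j|^2=\frac d{2\pi}\int_0^{2\pi}\frac{\mathrm d\theta}{|\lambda-p(e^{i\theta})|^2}.
\]
This is \eqref{eq:hyp}, with $\eta$ the image under $p$ of the uniform measure on the circle. Part (1) follows from Lemma~\ref{lem:tail}.

For (2), let $b=\inf\{|p'(z)|:p(z)\notin S_p(\epsilon/2)\}$, which is positive, and set $2\rho=bc/\sqrt d$. Since $\eta$ has compact support and no atoms,
\[
\omega\le\rho+\sup_\lambda\eta\big(O(\lambda;\sqrt\rho)\big)\longrightarrow0 .
\]
By \eqref{eq:tail} with $k=3$, with probability tending to $1$, each eigenvalue $\lambda$ satisfies $|\lambda-p(z_0)|<2\rho$ for some $|z_0|\le1$. If $\lambda\notin S_p(\epsilon)$ and $2\rho\le\epsilon/2$, the segment from $p(z_0)$ to $\lambda$ avoids $S_p(\epsilon/2)$. It therefore lifts under $p$ to a path from $z_0$ of length less than $2\rho/b=c/\sqrt d$.
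\end{proof}

For the inner half, list the roots of $p(z)=\lambda$ with multiplicity as $\gamma_1,\dots,\gamma_n$, with moduli $\mu_1\le\dots\le\mu_n$. Set $\mu_2=\infty$ if $n=1$. Then $K=\{\mu_1\le1\}$. The next theorem says that, apart from $a_0$, few eigenvalues in $K$ are far from both of the sets $\{\mu_1=1\}$ and $\{\mu_1=\mu_2\}$.

Curves on which two roots have equal modulus go back to Schmidt and Spitzer \cite{SS}. The combination of three potentials used below is modeled on the equilibrium conditions of Duits and Kuijlaars \cite{DK}. The exponential growth of the resolvent in Step 2 is classical \cite{RT}.

\begin{theorem}[Inner Count, General Polynomial Symbol]\label{thm:count}
Fix $p$ and $\epsilon>0$. There is a constant $C_0=C_0(p,\epsilon)$ such that, for all $d\ge2$ and $0<\delta<1$,
\[
\EE\,\#\big\{\lambda\in\sigma(T_\epsilon):\ \lambda\ne a_0,\ \ \mu_1(\lambda)\le(1-\delta)\min(1,\mu_2(\lambda))\big\}\le\frac{(2n+2)\log d+C_0}{\delta}.
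\]
If $a_1\ne0$, then almost surely $a_0$ is not an eigenvalue.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:count}]
Translate so that $a_0=0$, and let $m$ be the order of the zero of $p$ at the origin. For $\lambda\ne0$, put
\[
t_\ell=\log^+(1/\mu_\ell),\qquad s=t_1-t_2\ge0,\qquad U=t_1+\log|\lambda| .
\]
Each eigenvalue to be counted has $s\ge\delta$. It suffices to bound $\EE\sum_js(\lambda_j)$, where $\lambda_1,\dots,\lambda_d$ are the eigenvalues.

\smallskip\noindent\textbf{Step 1: $s$ and $U$ are potentials.} Define
\[
W_1=t_1+\tfrac1m\log|\lambda|,\qquad W_2=t_1+t_2+\min\big(1,\tfrac2m\big)\log|\lambda| .
\]
As $\lambda\to0$, exactly $m$ roots tend to $0$, each with modulus asymptotic to $|\lambda/a_m|^{1/m}$, and the others have nonzero limits. Hence $W_1$ and $W_2$ extend continuously to $\CC$. Away from $0$ and the critical values, the roots can locally be labeled holomorphically. Then $t_1$ and $t_1+t_2$ are the maxima of the harmonic functions $-\sum_{\ell\in E}\log|\gamma_\ell|$ over index sets with $|E|\le1$ and $|E|\le2$, respectively, so they are subharmonic there. Both vanish off $K$. By Lemma~\ref{lem:riesz}, $W_1$ and $W_2$ are the potentials of atomless positive measures $\nu_1$ and $\nu_2$ on $K$, each of mass at most $1$.

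Let $\nu_0$ be the unit mass at $0$. Put $\kappa=1$ if $m=1$, and $\kappa=0$ otherwise. Then $s$ and $U$ are the potentials of
\[
\tau=2\nu_1-\nu_2-\kappa\nu_0\qquad\text{and}\qquad\nu=\nu_1+\big(1-\tfrac1m\big)\nu_0 .
\]
This defines them at the origin as well: $s(0)=\infty$ if $m=1$, and $s(0)=0$ otherwise. On the open set $\{s>0\}$ we have $\mu_1<\min(1,\mu_2)$. There $\gamma_1$ is holomorphic and $U=\log|p(\gamma_1)/\gamma_1|$ is harmonic, the quotient being $a_1$ at the origin. So $\nu$ gives this set no mass, and
\begin{equation}\label{eq:zero}
\int s\,\mathrm d\nu=0 .
\end{equation}

\smallskip\noindent\textbf{Step 2: the size of $\chi$.} Let $\Phi(\lambda)=\EE\log|\chi(\lambda)|$ and $L=\sum_jj|a_j|$. We claim that, on $K\setminus\{0\}$,
\begin{equation}\label{eq:two-sided}
-\log\frac{4Ld}{\epsilon}\le\Phi(\lambda)-d\,U(\lambda)\le\log\Big(1+\frac{\epsilon d^n}{|\lambda|}\Big).
\end{equation}
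Recall that $\chi=\lambda^d(1-h)$. Write $\lambda-p(z)=(\gamma_1-z)Q(z)$. Since $|\gamma_1|\le1$, we have $\|Q(J)\|\le L$. The matrix $Q(J)R(\lambda)=(\gamma_1I-J)^{-1}$ has corner entry $\gamma_1^{-d}$, so $\|R(\lambda)\|_F\ge\mu_1^{-d}/L$. Now \eqref{eq:log} gives the lower bound. For the upper bound, expand
\[
\lambda R(\lambda)=\prod_{\ell=1}^n\sum_{j<d}(J/\gamma_\ell)^j .
\]
There are $d^n$ terms, and each has norm at most $\mu_1^{-d}$ because $J^d=0$. Hence $|1-h|\le\mu_1^{-d}(1+\epsilon d^n/|\lambda|)$, as required.

If $m=1$, the lower bound also holds at $0$. Indeed, $U(0)=\log|a_1|$ and, by \eqref{eq:nil}, $\chi(0)=-\epsilon a_1^{d-1}y^\dagger J^{d-1}x$, so \eqref{eq:log} applies. In particular, $\chi(0)\ne0$ almost surely.

\smallskip\noindent\textbf{Step 3: the count.} By the symmetry of $\log|\lambda-w|$ and Fubini's theorem,
\[
\EE\sum_js(\lambda_j)=\int\Phi\,\mathrm d\tau,\qquad\int s\,\mathrm d\nu=\int U\,\mathrm d\tau .
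\]
All the integrals converge absolutely: the supports are bounded, $\nu_1$ and $\nu_2$ have continuous potentials, and $\Phi(0)$ and $U(0)$ are finite when $\kappa=1$. Using \eqref{eq:zero} and then \eqref{eq:two-sided}, we obtain
\[
\EE\sum_js(\lambda_j)=\int(\Phi-d\,U)\,\mathrm d\tau
\le2n\log d+2\int\log\Big(1+\frac{\epsilon}{|\lambda|}\Big)\mathrm d\nu_1+2\log^+\frac{4Ld}{\epsilon}.
\]
The last integral does not depend on $d$, and it is finite because $W_1(0)$ is finite.
\end{proof}

If $p$ is a polynomial in $z^g$ for some $g\ge2$, then $\mu_1\equiv\mu_2$ and Theorem~\ref{thm:count} gives no information. Among such symbols, the binomials are covered by Theorem~\ref{thm:binomial}. At the other extreme are the injective symbols, which include both Toeplitz examples plotted in \cite{GS}, namely $3+2z$ and $3+2z+z^2$.

\begin{corollary}[Singular Spectral Concentration, Injective Symbol]\label{cor:injective}
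Fix a symbol $p$ that is injective on the open unit disk, and fix $\epsilon,c,\alpha>0$. For all large $d$, with probability at least $1-\alpha$, the set $p(\Ann(c/\sqrt d))\cup S_p(\epsilon)$ contains all but at most
\[
\frac{2n+3}{c\,\alpha}\sqrt d\,\log d
\]
of the eigenvalues of $T_\epsilon$.
\end{corollary}

\begin{proof}[Proof of Corollary~\ref{cor:injective}]
Injectivity gives $a_1\ne0$ and $\mu_2\ge1$ everywhere. On the event of Theorem~\ref{thm:outer}(2), every eigenvalue outside the stated set has $\mu_1\le1-c/\sqrt d$. Apply Theorem~\ref{thm:count} and Markov's inequality.
\end{proof}

The injectivity hypothesis cannot simply be dropped. The following effect was observed for a deterministic rank-$1$ perturbation in \cite{MKS}.

\begin{example}
Let $p(z)=z+z^2$ and $\epsilon<3/4$, and fix $\lambda_0\in(-1,-\frac14-\epsilon)$. The symbol curve meets the real axis only at $-1$, $0$ and $2$, and $S_p(\epsilon)=O(-\frac14;\epsilon)$. So a small fixed disk about $\lambda_0$ misses the set in \eqref{eq:claim-sing} for large $d$.

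At $\lambda_0$ the two roots $\gamma_\pm$ are distinct complex conjugates in the open unit disk. Near $\lambda_0$ we have $U=\max(\log|\gamma_+|,\log|\gamma_-|)$. These two harmonic functions agree only for real $\lambda$, so $U$ is not harmonic near $\lambda_0$, and $\lambda_0$ lies in the support of $\nu$. By \eqref{eq:two-sided}, $\Phi/d\to U$ uniformly near $\lambda_0$. Since $\Delta\Phi/2\pi$ is the expected eigenvalue counting measure, the disk contains in expectation at least a fixed positive fraction of all the eigenvalues for large $d$.
\end{example}

\section{Conclusion and future work}\label{sec:conclusion}

The results above rest on the fact that $y^\dagger Mx$ has size $\|M\|_F/d$. Positive moments and an area integral prove the regular theorem of \cite{GS} and the outer half of the singular theorems. One negative moment shows that the inner half is false and leads to the counting bounds that replace it.

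For the Jordan block and for binomial symbols, the count has the exact order. We have not determined whether the factor $\log d$ in Theorem~\ref{thm:count} can be removed. It would also be interesting to treat sampling of fixed rank $k$, where we expect the set $\{\mu_k=\mu_{k+1}\}$ to take the role of $\{\mu_1=\mu_2\}$.

\end{document}
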